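\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Golden Ratio Law for the Improvement of $E_0$ Under Layers of Binary Polarization Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Let $W$ be a binary input discrete memoryless channel (B-DMC) with symmetric capacity $I(W)$. All channel inputs in this note are uniformly distributed and $\log$ has base $2$, so Gallager's function \cite{Gallager} is
\begin{equation*}
E_0(\rho,W)=-\log\sum_{y}\Bigl[\tfrac12W(y\mid0)^{\frac1{1+\rho}}+\tfrac12W(y\mid1)^{\frac1{1+\rho}}\Bigr]^{1+\rho}.
\end{equation*}
Alsan and Telatar \cite{AT} showed that the channels synthesized by Ar{\i}kan's transformation $(u_1,u_2)\mapsto(u_1\oplus u_2,u_2)$ satisfy $E_0(\rho,W^-)+E_0(\rho,W^+)\ge2E_0(\rho,W)$ for $\rho\ge0$. We determine how far $n$ layers of this transformation can raise $E_0$ when the wiring between the layers is free.

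A \emph{layer} applies the transformation to any collection of disjoint pairs among $N$ wires. A \emph{network} is a sequence of layers, with arbitrary permutations of the wires before, between and after them. Let $G$ be a network, or more generally any bijection of $\{0,1\}^N$. Draw $U$ uniformly from $\{0,1\}^N$, send $X=G(U)$ through $N$ independent copies of $W$, and call the output $Y$. The synthesized channel $W^{(i)}$ has input $U_i$ and output $(Y,U_1,\dots,U_{i-1})$. Since $E_0(\rho,\cdot)\le\rho I(\cdot)$ and mutual information is conserved, the room left for improvement is
\begin{equation*}
\Gamma(G)=\rho I(W)-\frac1N\sum_{i=1}^NE_0(\rho,W^{(i)})\ge0 .
\end{equation*}
Let $\Gamma_n$ be the infimum of $\Gamma(G)$ over all $N$ and all networks with at most $n$ layers, and let $\varphi=(1+\sqrt5)/2$.

We prove three relations. They hold for every B-DMC with $0<I(W)<1$ and every $\rho>0$, and all constants may depend on $W$ and $\rho$. The main one is that there are $c_1,c_2>0$ such that, for all large $n$,
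\begin{equation}\label{eq:depth}
\exp(-c_1\varphi^n)\le\Gamma_n\le\exp(-c_2\varphi^n).
\end{equation}
The other two concern a given length $N$. Every bijection $G$ of $\{0,1\}^N$, linear or not, satisfies
\begin{equation}\label{eq:converse}
\sum_{i=1}^NE_0(\rho,W^{(i)})\le N\rho I(W)-\kappa_\rho\sqrt{NV}+O(1),
\end{equation}
and for all large $N$ there is a network with only $\log_\varphi\ln N+O(1)$ layers for which
\begin{equation}\label{eq:direct}
\sum_{i=1}^NE_0(\rho,W^{(i)})\ge N\rho I(W)-\kappa_\rho\sqrt{NV}-O(\ln N\ln\ln N).
\end{equation}
Here $V>0$ is the variance of the information density of $W$, and, with $Q$ the standard Gaussian tail,
\begin{equation*}
\kappa_\rho=\int_{-\infty}^{\infty}\Bigl[\rho Q(t)+\log\bigl(1-(1-2^{-\rho})Q(t)\bigr)\Bigr]dt>0 .
\end{equation*}
For the cutoff rate, $\kappa_1\approx0.195$. By \eqref{eq:depth}, any network with $\Gamma(G)\le N^{-a}$, for a fixed $a>0$, has at least $\log_\varphi\ln N-O(1)$ layers. The number of layers in \eqref{eq:direct} is therefore optimal up to an additive constant.

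Pinsker \cite{Pinsker} showed that combining and splitting can bring the cutoff rate arbitrarily close to capacity, and Ar{\i}kan \cite{Arikan06} asked how fast this can happen. Along the recursion of \cite{Arikan09}, $\Gamma$ is non-increasing by \cite{AT}, but \eqref{eq:converse} shows that it is still at least of order $2^{-n/2}$ after $n$ layers. Polar codes with large kernels come within $N^{-1/2+\alpha}$ of the capacity of a symmetric channel for any fixed $\alpha>0$, using order $\ln N$ levels \cite{FHMV,GRY}. Pruned polar codes \cite{WD} use $O(\ln\ln N)$ transformations per wire on average, but keep order $\ln N$ layers. Random circuits with order $\ln N$ layers also give quantum codes near the Gilbert--Varshamov distance \cite{AGHS}. The polar constructions have efficient decoders, which we do not claim for the networks here. These networks are obtained by a random choice, and they combine dependent channels, so the inequality of \cite{AT} cannot be applied to them layer by layer.

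Several ingredients of the proof are borrowed. The golden ratio and the matrix norm argument that produces it occur in one-way gossiping \cite{EM}, and Fibonacci growth is familiar from diffusion in Feistel ciphers \cite{SM}. The construction follows the pattern of an outer code followed by randomly interleaved rate one maps \cite{PS}. We split the weight distribution into a part treated by the Bhattacharyya bound and a part compared with a random code, as in \cite{MB}. The scale $\sqrt{NV}$ is that of the normal approximation \cite{PPV}, and a transition over roughly $\sqrt N$ indices is known for dense random kernels \cite{FHMV,GRY}.

\begin{IEEEproof}
Write $I=I(W)$ and $I_i=I(W^{(i)})$. Let $Z(\cdot)$ be the Bhattacharyya parameter and $Z=Z(W)\in(0,1)$. Define
\begin{equation*}
\psi(p)=-\log\bigl(1-(1-2^{-\rho})p\bigr),\qquad\gamma(p)=\rho p-\psi(p),\qquad0\le p\le1 .
\end{equation*}
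The function $\psi$ is smooth, increasing and strictly convex, and $\gamma(0)=\gamma(1)=0$. We use two known inequalities, valid for every B-DMC $W'$:
\begin{equation}\label{eq:known}
E_0(\rho,W')\le\psi(I(W')),\qquad I(W')^2+Z(W')^2\le1 .
\end{equation}
The second is in \cite[Prop.~1]{Arikan09}. The first is in \cite[Thm.~1]{GLM} for symmetric channels. It extends to all B-DMCs, because adding to the input a uniform bit known to the receiver makes a channel symmetric and changes neither side.

With $q(y)=\frac12[W(y\mid0)+W(y\mid1)]$, put
\begin{equation*}
\imath(x;y)=\sum_{j=1}^N\log\frac{W(y_j\mid x_j)}{q(y_j)},\quad S=\imath(X;Y),\quad f(t)=\psi\bigl(\Prob(S>t)\bigr),\quad\Psi_N=\int_0^Nf(t)\,dt .
\end{equation*}
Lemmas \ref{lem:clt} and \ref{lem:converse} in the Appendix show that $\Psi_N=N\rho I-\kappa_\rho\sqrt{NV}+O(1)$ and that $\sum_iE_0(\rho,W^{(i)})\le\Psi_N+O(1)$. This gives \eqref{eq:converse}. The rest of the proof has three steps: the lower bound in \eqref{eq:depth}, the construction, and the evaluation of its $E_0$.

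\medskip
\emph{The lower bound.} A network with $n$ layers is a linear map $x=uG$ over $\mathbb F_2$, and $G$ is a product of $n$ matrices. Up to permutations of rows and columns, each factor is block diagonal with blocks $(1)$ and $\bigl(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr)$. As a real matrix it has spectral norm at most $\varphi$. The entries of $G$ are bounded by those of the real product of the factors. Applying this product to the all-ones vector, we see that the row weights $g_i$ of $G$ satisfy
\begin{equation*}
\sum_{i=1}^Ng_i^2\le\varphi^{2n}N .
\end{equation*}
So at most $NI/4$ indices have $g_i>2\varphi^n/\sqrt I$. Since $\sum_iI_i=NI$, at least $NI/2$ indices have $I_i\ge I/2$.

Revealing all inputs other than $U_i$ turns $W^{(i)}$ into a channel with Bhattacharyya parameter $Z^{g_i}$. Hence $Z(W^{(i)})\ge Z^{g_i}$, and \eqref{eq:known} gives $1-I_i\ge\frac12Z^{2g_i}$. By \eqref{eq:known} and the concavity of $\gamma$,
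\begin{equation*}
\Gamma(G)\ge\frac1N\sum_i\gamma(I_i)\ge\frac{2\gamma(\frac12)}N\sum_i\min\{I_i,1-I_i\}\ge\frac{I\gamma(\frac12)}4\min\bigl\{I,\,Z^{4\varphi^n/\sqrt I}\bigr\}.
\end{equation*}
This proves the lower bound in \eqref{eq:depth}.

\medskip
\emph{The construction.} Let $\eta=\frac12\min\{I,1-I\}$, and fix a power of two $D\ge20(\rho+5)$. The matrix $\bigl(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr)^{\otimes m}$, of size $L=2^m$, is computed by $m$ layers. It has $\binom mj$ rows of weight $2^j$, and its rows of weight at least $D$ span a Reed--Muller code of minimum distance $D$. Fix $m$ so large that $1/L\le\eta$ and at most $\eta L$ rows have weight below $D$.

We may assume that $N=2M$ with $M$ a multiple of $L$, since leaving fewer than $2L$ wires idle changes both sides of \eqref{eq:direct} by $O(1)$. The first $m$ layers apply the above matrix to each of $N/L$ blocks. The $N$ inputs are numbered in order of non-decreasing row weight. Let $\mathcal C_k$ be the image of $\{u:u_1=\dots=u_k=0\}$ under these layers, and call $k$ \emph{admissible} if $\eta N\le k\le(1-\eta)N$. For such $k$, the code $\mathcal C_k$ is a direct sum of codes of length $L$, each of which has minimum distance at least $D$ and contains the all-ones word.

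Write the output of these layers as $c=(v_0,v_1)$, each half consisting of $M/L$ blocks. The remaining $r$ layers compute
\begin{equation}\label{eq:fib}
v_{t+1}=\pi_t(v_{t-1})\oplus v_t\quad(1\le t\le r),\qquad x(c)=(v_r,v_{r+1}),
\end{equation}
where the $\pi_t$ are independent, uniformly random permutations of $M$ coordinates. The step from $(v_{t-1},v_t)$ to $(v_t,v_{t+1})$ is one layer. Let $|v|$ be the Hamming weight, and set
\begin{equation*}
\|v\|=\min\{|v|,M-|v|\},\qquad w_t=|v_t|,\qquad\beta_t=1-2w_t/M,\qquad b_t=|\beta_t| .
\end{equation*}
Given the past, $\pi_t(v_{t-1})$ is uniform among the words of weight $w_{t-1}$. So for each fixed $c$ the pairs $(w_t,w_{t+1})$ form a Markov chain, whose transition probabilities do not depend on $c$.

For a constant $\lambda\in(0,1)$, call $c$ \emph{regular} if $\min\{b_t,b_{t+1}\}\le\lambda$ for all $0\le t\le r$, and \emph{exceptional} otherwise. This property depends on the permutations. Take $\lambda$ and $C_0$ from Lemma \ref{lem:exceptional}, then $C_1$ from Lemma \ref{lem:regular}, and let $r$ be the least integer with $\varphi^r\ge\max\{C_0,C_1\}\ln M$. The network has $m+r=\log_\varphi\ln N+O(1)$ layers.

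These two lemmas bound the expectations of fewer than $N^3$ non-negative random variables. By Markov's inequality, some choice of the permutations keeps each variable within a factor $N^3$ of its bound. Fix such a choice. For large $N$, all admissible $k$ and all $w$, we then have
\begin{align}
\#\{c\in\mathcal C_k\text{ regular}:|x(c)|=w\}&\le\Theta\,2^{-k}\binom Nw,\label{eq:reg}\\
\sum_{0\ne c\in\mathcal C_k\text{ exceptional}}Z^{|x(c)|}&\le N^{-1-\rho},\label{eq:exc}
\end{align}
where $\Theta=e^6N^3(M+1)^{3r+2}$.

\medskip
\emph{The value of $E_0$.} Let $\Delta=\lceil\log(\Theta N^{1+\rho})\rceil$, so that $\Delta=O(\ln N\ln\ln N)$. For admissible $k$, let
\begin{equation*}
\mathcal L(y)=\{x:\imath(x;y)>N-k+\Delta\}.
\end{equation*}
As $\Prob(X=x\mid Y=y)=2^{\imath(x;y)-N}$, this list has at most $2^{k-\Delta}$ members. A receiver that knows $Y$ and $U_1,\dots,U_k$ knows the coset $X\oplus x(\mathcal C_k)$. Let it choose a most likely word of the coset, and declare an erasure if that word is not in $\mathcal L(Y)$. An erasure implies $S\le N-k+\Delta$.

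A wrong decision requires a nonzero $c\in\mathcal C_k$ such that $X\oplus x(c)$ is at least as likely as $X$ and belongs to $\mathcal L(Y)$. The first event has probability at most $Z^{|x(c)|}$, so by \eqref{eq:exc} the exceptional words contribute at most $N^{-1-\rho}$. For the regular words we use the second event. The probability $\Prob(X\oplus x\in\mathcal L(Y))$ depends only on $|x|$, so by \eqref{eq:reg} they contribute at most
\begin{equation*}
\Theta\,2^{-k}\sum_{x\in\{0,1\}^N}\Prob\bigl(X\oplus x\in\mathcal L(Y)\bigr)=\Theta\,2^{-k}\,\Expt|\mathcal L(Y)|\le N^{-1-\rho}.
\end{equation*}
This receiver supplies a decoder for $W^{(i)}$ whenever $i>k$. Lemma \ref{lem:erasure} therefore gives
\begin{equation}\label{eq:single}
E_0(\rho,W^{(i)})\ge f(N-k+\Delta)-O(1/N),\qquad i>k .
\end{equation}

We claim that $E_0(\rho,W^{(i)})\ge f(N-i+1+\Delta)-O(1/N)$ for every $i$. If $i-1$ is admissible, this is \eqref{eq:single}. If $i-1<\eta N$, the argument of $f$ exceeds $(I+\eta)N$, so the value of $f$ is $O(1/N)$ by Chebyshev's inequality. If $i-1>(1-\eta)N$, use \eqref{eq:single} with $k=\lfloor(1-\eta)N\rfloor$. Then $N-k+\Delta\le(I-\eta/2)N$ for large $N$, and Chebyshev's inequality gives $E_0(\rho,W^{(i)})\ge\rho-O(1/N)$. This suffices because $f\le\rho$.

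Since $f$ is non-increasing, summing over $i$ yields
\begin{equation*}
\sum_{i=1}^NE_0(\rho,W^{(i)})\ge\Psi_N-\rho(\Delta+1)-O(1),
\end{equation*}
which is \eqref{eq:direct} by Lemma \ref{lem:clt}.

Finally, these networks have at most $\log_\varphi\ln N+C$ layers for a constant $C$, and they satisfy $\Gamma(G)\le N^{-1/3}$ for large $N$. Taking $N=\lfloor\exp(\varphi^{n-C})\rfloor$ gives the upper bound in \eqref{eq:depth}.
\end{IEEEproof}

\section*{Appendix}

We keep the notation above. The binary entropy in nats is denoted by $h$. The four pairs $(v_0,v_1)$ in which each half is all-zeros or all-ones are called \emph{constant}. They belong to $\mathcal C_k$ for admissible $k$, and each step of \eqref{eq:fib} permutes them.

\begin{lemma}\label{lem:clt}
We have $V>0$ and $\Psi_N=N\rho I-\kappa_\rho\sqrt{NV}+O(1)$.
\end{lemma}
\begin{IEEEproof}
An output with two distinct positive likelihoods gives two distinct values of the information density. Every other output gives the value $0$ or $1$. So $V=0$ would force $I\in\{0,1\}$.

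We have $S\le N$ and $\Expt2^{-S}\le1$. The latter gives $\Prob(S\le-t)\le2^{-t}$, so the negative part of $S$ has mean at most $\log e$. As $\gamma$ is Lipschitz and $\gamma(1)=0$,
\begin{equation*}
\Psi_N=\rho\,\Expt S^+-\int_0^\infty\gamma\bigl(\Prob(S>t)\bigr)dt=N\rho I-\int_{-\infty}^\infty\gamma\bigl(\Prob(S>t)\bigr)dt+O(1).
\end{equation*}
The mean central limit theorem \cite{Goldstein} states that the distribution function of a standardized sum of $N$ i.i.d.\ variables with finite third moment is within $O(N^{-1/2})$ of the Gaussian one in $L^1(\mathbb R)$. Hence replacing $\Prob(S>t)$ by $Q\bigl((t-NI)/\sqrt{NV}\bigr)$ changes the last integral by $O(1)$. After this replacement the integral equals $\kappa_\rho\sqrt{NV}$.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
Every bijection $G$ satisfies $\sum_iE_0(\rho,W^{(i)})\le\Psi_N+\psi'(1)\log e$.
\end{lemma}
\begin{IEEEproof}
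Let $S_i=1+\log P(U_i\mid Y,U_1,\dots,U_{i-1})$. Then $S_i\le1$, $\Expt S_i=I_i$ and $\sum_iS_i=S$. Moreover, $\Expt[2^{-S_i}\mid Y,U_1,\dots,U_{i-1}]\le1$. For a set $\mathcal A$ of indices put $S'=\sum_{i\notin\mathcal A}S_i$. Successive conditioning gives $\Expt2^{-S'}\le1$, so the negative part $(S')^-$ has mean at most $\log e$. Since
\begin{equation*}
\sum_{i\in\mathcal A}S_i\le\min\{S^+,|\mathcal A|\}+(S')^-,
\end{equation*}
we obtain
\begin{equation*}
\sum_{i\in\mathcal A}I_i\le\sum_{j=1}^{|\mathcal A|}p_j+\log e,\qquad\text{where }p_j=\int_{j-1}^j\Prob(S>t)\,dt .
\end{equation*}
Order the capacities as $I_{(1)}\ge\dots\ge I_{(N)}$. All partial sums of $I_{(j)}-p_j$ are then at most $\log e$, and the numbers $\psi'(I_{(j)})$ are positive and non-increasing. Convexity and summation by parts give
\begin{equation*}
\sum_j\bigl[\psi(I_{(j)})-\psi(p_j)\bigr]\le\sum_j\psi'(I_{(j)})(I_{(j)}-p_j)\le\psi'(1)\log e .
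\end{equation*}
By Jensen's inequality $\sum_j\psi(p_j)\le\Psi_N$, and \eqref{eq:known} completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:erasure}
Suppose a decoder for one use of a B-DMC $W'$ erases with probability at most $1-p$ and decides wrongly with probability at most $\xi$. Then $E_0(\rho,W')\ge\psi(p)-2^{2+\rho}\xi^{1/(1+\rho)}$.
\end{lemma}
\begin{IEEEproof}
Let $s=1/(1+\rho)$, and let $\alpha$ be the smaller of the two posterior probabilities of the input. As in \cite[Lemma~1]{AT},
\begin{equation*}
2^{-E_0(\rho,W')}=\Expt\bigl[2^{-\rho}(\alpha^s+(1-\alpha)^s)^{1+\rho}\bigr].
\end{equation*}
The quantity in brackets is at most $1$. By convexity it is also at most $2^{-\rho}(1+\alpha^s)^{1+\rho}\le2^{-\rho}+2\alpha^s$. Use the first bound on erased outputs and the second elsewhere. Since $\Expt[\alpha\mathbf 1\{\text{no erasure}\}]\le\xi$, Jensen's inequality gives
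\begin{equation*}
2^{-E_0(\rho,W')}\le2^{-\psi(p)}+2\xi^s\le2^{-\psi(p)}(1+2^{1+\rho}\xi^s).
\end{equation*}
Now take logarithms.
\end{IEEEproof}

\begin{lemma}\label{lem:outer}
Let $k$ be admissible and $0<\delta<1$.
\begin{enumerate}
\item[(a)] For $1\le w\le M$, the number of words of $\mathcal C_k$ with $\|v_0\|+\|v_1\|=w$ is at most $4e^w(2^LM/w)^{w/D}$. It is zero if $w<D$.
\item[(b)] Fix weights $(w_0,w_1)$ for which $\|v_0\|+\|v_1\|>\delta M$. Among all pairs with these weights, the fraction that lies in $\mathcal C_k$ is at most $(M+1)e^{-\theta M}$, where $\theta=(\delta/2)^L/L$.
\item[(c)] The number of words of $\mathcal C_k$ with given weights $(w_0,w_1)$ is at most $2^{N-k}\exp\bigl(-M(b_0^2+b_1^2)/(2L)\bigr)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Such a word is a constant pair plus a codeword of Hamming weight $w$. There is no codeword of this weight if $w<D$. In general there are at most $z^{-w}(1+2^Lz^D)^{N/L}$ of them, for any $z\in(0,1]$. Choose $z^D=w/(2^LM)$.

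(b) One half, say $v_0$, has relative weight $\omega\in[\delta/2,1-\delta/2]$. Draw its bits independently with mean $\omega$. Each block has weight one, and so is not a codeword, with probability at least $(\delta/2)^L$. Thus all blocks are codewords with probability at most $e^{-\theta M}$. The weight equals $w_0$ with probability at least $1/(M+1)$, and conditioning on this event gives the claim.

(c) The blocks of a uniform word of $\mathcal C_k$ are independent. Each has mean weight $L/2$, because its code contains the all-ones word. Apply Hoeffding's inequality \cite[Thm.~2]{Hoeffding} to each half.
\end{IEEEproof}

\begin{lemma}\label{lem:sparse}
There are $C_0,\delta_0>0$, depending only on $Z$, with the following property. If $\varphi^r\ge C_0\ln M$, and $c=(v_0,v_1)$ satisfies $1\le w=\|v_0\|+\|v_1\|\le\delta_0M$, then
\begin{equation*}
\Expt Z^{|x(c)|}\le6(w/M)^{w/10}.
\end{equation*}
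\end{lemma}
\begin{IEEEproof}
We bound the larger quantity $\Expt Z^{\|v_r\|+\|v_{r+1}\|}$. Adding a constant pair to $c$ changes no $\|v_t\|$, so we may assume $w_0+w_1=w$. Choose $C_0\ge2$ with $Z^{C_0/16}\le e^{-1/10}$. Put $\ell=\ln(M/w)$, and choose $\delta_0$ so that $w\le\delta_0M$ implies
\begin{equation}\label{eq:small}
\ell\ge1,\qquad5C_0e^{-\ell/2}\le\tfrac1{40},\qquad3C_0\ell e^{-\ell}\le e^{-3}.
\end{equation}
Let $T$ be the least integer with $\varphi^T\ge C_0\ell$. Then $1\le T\le r$ and $\varphi^T\le\varphi C_0\ell$.

We first show that the weight is likely to grow at the full rate up to time $T$. Let $K_t$ be the number of positions where both $\pi_t(v_{t-1})$ and $v_t$ equal one. Then $w_{t+1}=w_{t-1}+w_t-2K_t$, and in particular $w_t\le\varphi^tw$. Since $\varphi^2=\varphi+1$, the numbers $\sigma_t=\varphi^{-t}(w_t+\varphi w_{t+1})$ satisfy
\begin{equation*}
w\le\sigma_0\le\varphi w,\qquad\sigma_t=\sigma_{t-1}-2\varphi^{1-t}K_t .
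\end{equation*}
Given the past, $K_t$ is hypergeometric with mean $w_{t-1}w_t/M\le\varphi^{2t-1}we^{-\ell}$. A hypergeometric variable $K$ satisfies $\Expt e^{\mu K}\le\exp((e^\mu-1)\Expt K)$, by comparison with the binomial \cite[Thm.~4]{Hoeffding}. For $\mu=\varphi^{1-t}\ell/2$, convexity gives $e^\mu-1\le\varphi^{1-t}e^{\ell/2}$. Therefore
\begin{equation*}
\Expt\exp\Bigl(\frac\ell2\sum_{t=1}^T\varphi^{1-t}K_t\Bigr)\le\exp\Bigl(we^{-\ell/2}\sum_{t=1}^T\varphi^t\Bigr)\le\exp\bigl(5C_0\ell we^{-\ell/2}\bigr)\le e^{w\ell/40}.
\end{equation*}
The event $\sigma_T<w/2$ forces $\sum_{t\le T}\varphi^{1-t}K_t>w/4$. Its probability is thus at most $e^{-w\ell/8+w\ell/40}=e^{-w\ell/10}$. Outside this event, $w'=w_T+w_{T+1}$ satisfies
\begin{equation*}
C_0\ell w/4\le w'\le3C_0\ell w\le e^{-3}M,
\end{equation*}
where the last step uses \eqref{eq:small}.

We next show that the weight is unlikely to fall back. Condition on the first $T$ permutations, with $\sigma_T\ge w/2$. At least $(M/w')^{w'}$ pairs have the weights $(w_T,w_{T+1})$. By the Markov property, they all have the same probability of ending with $\|v_r\|+\|v_{r+1}\|\le w'/4$. At most $4(8eM/w')^{w'/4}$ pairs satisfy the latter condition. The remaining layers form a bijection, so this probability is at most
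\begin{equation*}
4(8eM/w')^{w'/4}(w'/M)^{w'}\le4e^{-w'}.
\end{equation*}
Altogether, the expectation is at most $e^{-w\ell/10}+4e^{-C_0\ell w/4}+Z^{C_0\ell w/16}\le6e^{-w\ell/10}$.
\end{IEEEproof}

\begin{lemma}\label{lem:exceptional}
Let $C_0$ be as in Lemma \ref{lem:sparse}. There is $\lambda\in(0,1)$ such that, uniformly over admissible $k$ and over $r\le M$ with $\varphi^r\ge C_0\ln M$,
\begin{equation*}
\Expt\sum_{0\ne c\in\mathcal C_k\text{ exceptional}}Z^{|x(c)|}=O(M^{-D/20}).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The three nonzero constant pairs contribute at most $3Z^M$.

Choose $\delta\le\delta_0$ so small that $24e\,2^{L/D}\le\delta^{-1/40}$ and $(e\delta)^{1/20}\le\frac12$. Since $D\ge40$, Lemmas \ref{lem:outer}(a) and \ref{lem:sparse} show that the words with $1\le\|v_0\|+\|v_1\|\le\delta M$ contribute at most $\sum_{D\le w\le\delta M}(w/M)^{w/20}$. Consecutive terms have ratio at most $(e\delta)^{1/20}$, so this sum is $O(M^{-D/20})$.

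For the remaining words, take $\theta$ from Lemma \ref{lem:outer}(b), and choose $\lambda$ with $2h\bigl(\frac{1-\lambda}2\bigr)\le\theta/2$. At most $4e^{\theta M/2}$ pairs $(v_t,v_{t+1})$ have $\min\{b_t,b_{t+1}\}>\lambda$. The layers are bijections, so for every choice of the permutations at most $4(r+1)e^{\theta M/2}$ of all $2^N$ words are exceptional. The probability that a given word is exceptional depends only on $(w_0,w_1)$. By Lemma \ref{lem:outer}(b), the expected number of exceptional words of $\mathcal C_k$ with $\|v_0\|+\|v_1\|>\delta M$ is therefore at most $4(r+1)(M+1)e^{-\theta M/2}$.
\end{IEEEproof}

\begin{lemma}\label{lem:contraction}
For each $\lambda\in(0,1)$ there are $\epsilon_*,a>0$ and an integer $T_*$ with the following property. Let $T\ge T_*$, let $b_0,\dots,b_{T+1}\in[0,1]$, and let $\epsilon_1,\dots,\epsilon_T\ge0$. Suppose that
\begin{equation*}
\min\{b_0,b_1\}\le\lambda,\qquad b_{t+1}\le b_{t-1}b_t+\epsilon_t\quad(1\le t\le T),\qquad\mathcal E=\Bigl(\sum_t\epsilon_t^2\Bigr)^{1/2}\le\epsilon_* .
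\end{equation*}
Then $B_t=(b_t^2+b_{t+1}^2)^{1/2}$ satisfies $B_T\le1.1\,\mathcal E+B_0\exp(-a\varphi^T)$.
\end{lemma}
\begin{IEEEproof}
The sequence $b_t$ is dominated by the solution of $z_{t+1}=\min\{1,z_{t-1}z_t+\epsilon_*\}$ started from $(1,\lambda)$ or from $(\lambda,1)$. Both solutions tend to zero when $\epsilon_*=0$. By continuity we can fix $T_0$ and $\epsilon_*\in(0,\frac1{60}]$, depending only on $\lambda$, so that $b_{T_0},b_{T_0+1}\le\frac14$.

Let $b=\min\{B_0,\frac14\}$. Put $t_0=0$ if $B_0\le\frac14$, and $t_0=T_0$ otherwise. In both cases $b_{t_0},b_{t_0+1}\le b$. Define $y_0=y_1=b$ and $y_{j+1}=2y_{j-1}y_j$. This sequence is non-increasing. In terms of the Fibonacci numbers $F_1=F_2=1,F_3=2,\dots$,
\begin{equation*}
y_j=\tfrac12(2b)^{F_{j+1}}\le B_0\,2^{1-\varphi^{j-1}}.
\end{equation*}
Let $m_j=\max\{2\mathcal E,y_j\}\le\frac14$. Then $b_{t_0+j}\le m_j$ by induction, because
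\begin{equation*}
m_{j-1}m_j+\mathcal E\le\max\{2m_{j-1}m_j,2\mathcal E\}\le m_{j+1}.
\end{equation*}
Now use the hypothesis once more for $t=T-1$ and $t=T$. With $j=T-2-t_0$,
\begin{equation*}
B_T\le\mathcal E+\sqrt2\,m_j^2\le\mathcal E+4\sqrt2\,\mathcal E^2+\sqrt2\,y_j^2\le1.1\,\mathcal E+y_j .
\end{equation*}
The lemma follows with $a=\frac12\varphi^{-3-T_0}$ and $T_*$ large enough.
\end{IEEEproof}

\begin{lemma}\label{lem:regular}
For each $\lambda\in(0,1)$ there is $C_1$, depending only on $\lambda$ and $L$, such that if $\varphi^r\ge C_1\ln M$, then for all admissible $k$ and all $w$,
\begin{equation*}
\Expt\,\#\{c\in\mathcal C_k\text{ regular}:|x(c)|=w\}\le e^6(M+1)^{3r+2}\,2^{-k}\binom Nw .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Fix a sequence of weights $w_0,\dots,w_{r+1}$ that can occur for a regular word. Let $B_t$ be as in Lemma \ref{lem:contraction}, and let $d_t=\ln2-h(w_t/M)$. Then $d_t\le b_t^2\ln2$, since $d_t$ is a power series in $b_t^2$ with non-negative coefficients that sum to $\ln2$ and with no constant term.

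The weights determine the joint empirical distribution of the three words $\pi_t(v_{t-1}),v_t,v_{t+1}$. Let $J_t$ be the mutual information, in nats, between its first two components, and $J'_t$ that between its last two. The standard bounds on the sizes of type classes show that the transition from $(w_{t-1},w_t)$ to $(w_t,w_{t+1})$ has probability at most $(M+1)^2e^{-MJ_t}$. We claim that, for $C_1$ large enough,
\begin{equation}\label{eq:path}
\frac{B_0^2}{2L}+\sum_{t=1}^rJ_t\ge d_r+d_{r+1}-\frac6M .
\end{equation}

Assume this for the moment. By Lemma \ref{lem:outer}(c), the expected number of words of $\mathcal C_k$ with the given weight sequence is at most
\begin{equation*}
e^6\,2^{N-k}(M+1)^{2r}e^{-M(d_r+d_{r+1})}\le e^6\,2^{-k}(M+1)^{2r+2}\binom M{w_r}\binom M{w_{r+1}}.
\end{equation*}
Summing over $w_0,\dots,w_{r-1}$ and over $w_r+w_{r+1}=w$ proves the lemma.

To prove \eqref{eq:path}, we follow the sequence forwards for a bounded number of steps, and backwards for all the others. Any two of the three components determine the third, so $J_t-J'_t=d_{t+1}-d_{t-1}$. Hence, for every $0\le\tau\le r$,
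\begin{equation}\label{eq:split}
\sum_{t=1}^rJ_t-d_r-d_{r+1}=\sum_{t\le\tau}J_t+\sum_{t>\tau}J'_t-d_\tau-d_{\tau+1}.
\end{equation}
In $\pm1$ notation the components have means $\beta_{t-1},\beta_t,\beta_{t+1}$, and each is the product of the other two. Pinsker's inequality therefore gives $J_t\ge\frac12\epsilon_t^2$ and $J'_t\ge\frac12(\epsilon'_t)^2$, where
\begin{equation*}
\epsilon_t=|\beta_{t+1}-\beta_{t-1}\beta_t|,\qquad\epsilon'_t=|\beta_{t-1}-\beta_t\beta_{t+1}| .
\end{equation*}
If $\sum_tJ_t\ge2\ln2$, then \eqref{eq:path} is immediate. So we may assume $\sum_t\epsilon_t^2<3$.

Take $\epsilon_*,a,T_*$ from Lemma \ref{lem:contraction}. Fix $T\ge T_*$ so large that $\xi=\exp(-a\varphi^T)$ satisfies $\xi\le\epsilon_*/4$ and $3\xi^2\le1/(2L)$. Let $R=\lceil12/\epsilon_*^2\rceil$. Choose $C_1$ so that $\varphi^r\ge C_1\ln M$ implies
\begin{equation*}
r\ge RT+T_*,\qquad2a\varphi^{r-RT}\ge\ln M .
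\end{equation*}
Divide $\{1,\dots,RT\}$ into $R$ intervals of length $T$. On one of them $\sum\epsilon_t^2\le\epsilon_*^2/4$; let $\tau$ be its last element. By regularity, Lemma \ref{lem:contraction} applies on this interval, and it gives
\begin{equation}\label{eq:window}
B_\tau\le0.55\,\epsilon_*+\sqrt2\,\xi\le\epsilon_* .
\end{equation}
Put $\mathcal E=\bigl(\sum_{t\le\tau}\epsilon_t^2\bigr)^{1/2}$ and $\mathcal E'=\bigl(\sum_{t>\tau}(\epsilon'_t)^2\bigr)^{1/2}$. Then
\begin{equation*}
B_\tau\le1.1\,\mathcal E+\xi B_0,\qquad B_\tau\le1.1\,\mathcal E'+\sqrt{2/M}.
\end{equation*}
The first bound follows from Lemma \ref{lem:contraction} applied to $b_0,\dots,b_{\tau+1}$ if $\mathcal E\le\epsilon_*$, and from \eqref{eq:window} otherwise. The second follows in the same way from the reversed sequence $b_{r+1},b_r,\dots,b_\tau$, which has $r-\tau\ge r-RT$ steps.

By the Cauchy--Schwarz inequality, $(1.1x+y)^2\ln2\le x^2+6y^2$. Applying this to both bounds and averaging, we get
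\begin{equation*}
d_\tau+d_{\tau+1}\le B_\tau^2\ln2\le\frac{\mathcal E^2+(\mathcal E')^2}2+3\xi^2B_0^2+\frac6M\le\sum_{t\le\tau}J_t+\sum_{t>\tau}J'_t+\frac{B_0^2}{2L}+\frac6M .
\end{equation*}
Together with \eqref{eq:split}, this is \eqref{eq:path}.
\end{IEEEproof}

\end{document}
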